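# Robust Density Estimation from Overlapping Batches: The Price Is a Fourth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

When data arrive in disjoint batches, some of them adversarial, polynomial-time algorithms learn structured distributions with nearly optimal accuracy and sample size. But a sample often belongs to two batches, such as its source and its time period, and either may be corrupt. We ask whether robustness is still nearly free, and show that it is statistically, but not computationally.

With $N$ samples, batches of size about $n$, and a fraction $\beta$ of adversarial batches, every real distribution can still be learned to $\mathcal A_k$ distance $\tilde{\mathcal O}(\sqrt{k/N}+\beta/\sqrt n)$. We give a polynomial-time algorithm that achieves $\tilde{\mathcal O}(\sqrt{k/N}+k^{1/4}\beta/\sqrt n)$ for every overlap pattern. Assuming that noisy XOR is hard, the exponent $1/4$ is optimal for any polynomial number of batches. In particular, efficient learning has a threshold at batch size $\sqrt k$. Polynomially smaller batches leave a constant error, although the minimax error tends to zero. The results extend to piecewise-polynomial density estimation, interval-based classification, and heavy hitters.

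## 1. Overview

### 1.1. Robust learning from batches

An adversary who controls a fraction $\beta$ of individual samples can force an error of $\Omega(\beta)$ on any estimator. Batches weaken this adversary. If corruption strikes whole batches of $n$ samples, the unavoidable error falls to $\Theta(\beta/\sqrt n)$ (Qiao & Valiant, 2018).

A series of works made this gain efficient and extended it to structured distributions (Jain & Orlitsky, 2020a;b; Chen et al., 2020a;b). For these distributions, the central task is learning in $\mathcal A_k$ distance, the largest discrepancy over unions of $k$ intervals. Jain & Orlitsky (2021) solved it in polynomial time with error $\tilde{\mathcal O}(\sqrt{k/N}+\beta/\sqrt n)$ from $N$ samples. The first term is needed even for genuine data, and the second even for a coin. In this sense robustness is nearly free.

### 1.2. Robust learning from overlapping batches

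That paper names two kinds of batches, the data of one source and the data of one time period. Most data have both. Some sensors may be faulty on all days, and all sensors may be jammed on some days. A rating may be falsified by the shopper or by the seller. One bad day contaminates every source, so there need not be a single clean batch.

A simple example shows what the adversary gains. Give every genuine source and day the weight $s=1$, and every adversarial one the weight $s=-(1-\beta)/\beta$. The weights average to zero. Let $p$ be a small perturbation of the uniform distribution $p_0$, and let source $a$ on day $b$ report a sample from
$$p_0+s_as_b\,(p-p_0).$$
Genuine sources follow $p$ on genuine days. Yet every source, and every day, follows $p_0$ on average.

The remaining evidence of $p$ is a rank-one array indexed by source, day, and symbol. For a coin this is a matrix, and a spectral method finds it. For a large alphabet it is a three-way tensor. This suggests that two batchings may be computationally very different from one.

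### 1.3. Overview of results and applications

We allow each sample to lie in two batches, in any pattern. The table shows the error added to $\sqrt{k/N}$, ignoring logarithmic factors.

| | Unlimited time | Polynomial time |
|---|---|---|
| Disjoint batches (prior work) | $\beta/\sqrt n$ | $\beta/\sqrt n$ |
| Overlapping batches | $\beta/\sqrt n$ | $k^{1/4}\beta/\sqrt n$ |

Our main contribution is the last entry. We give an algorithm that attains it, and two lower bounds.

The first lower bound is a reduction from noisy XOR, and applies to all polynomial-time learners. For fixed $\beta$ and batches polynomially smaller than $\sqrt k$, it gives a constant error, as if there were no batches. The second is unconditional, but applies only to low-degree tests. It also matches the dependence on $\beta$ when $n\ge\sqrt k/\beta^2$.

The algorithm and the reduction carry over to all three applications in (Jain & Orlitsky, 2021).

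### 1.4. Other related works

The closest model is that of Acharya et al. (2022), who estimate the edge probability of a random graph with corrupted nodes; see also (Chen et al., 2025). They note that this is a batch problem in which each edge belongs to two batches. It is the binary case of our problem on the complete graph, and there efficient algorithms are nearly optimal. Applied symbol by symbol to a $k$-ary alphabet, their estimator incurs $\tilde{\mathcal O}(\beta\sqrt{k/n})$ for $n\ge k$. We reduce $\sqrt k$ to $k^{1/4}$ and allow all overlap patterns and continuous domains.

For disjoint batches that the adversary may replace, Kamath et al. (2026) give statistical-query evidence that efficient learners lose a factor $\sqrt{\log(1/\beta)}$. The loss here is polynomial in $k$.

We use several known ideas.

- The inefficient estimator is a resilience argument (Steinhardt et al., 2018).
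- The multiscale partition follows (Jain & Orlitsky, 2021).
- The algorithm uses the sum-of-squares approach to robust estimation (Hopkins & Li, 2018; Kothari et al., 2018), with the Kronecker-square certificate from tensor problems (Hopkins et al., 2015; Barak & Moitra, 2016).
- Unbalanced mean-zero mixtures built from finite geometry appear in the reductions of Brennan & Bresler (2020).
- The low-degree calculation follows the method of Hopkins & Steurer (2017).

### 1.5. Organization of the paper

Section 2 states the results. Section 3 reduces $\mathcal A_k$ learning to Euclidean mean estimation, and Section 4 gives the algorithm. Section 5 gives the reduction from noisy XOR. The appendices contain the remaining proofs.

## 2. Main techniques, results, and applications

### 2.1. Density estimation in $\mathcal A_k$ distance

The learner sees real samples $X_1,\dots,X_N$ and batches $B_1,\dots,B_m\subseteq[N]$. Each sample lies in one or two batches, and $n\le|B_a|\le 2n$. Hence $N\ge mn/2$.

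An unknown set $A$ of at most $\beta m$ batches is adversarial. It is fixed before the samples are drawn. A sample is *good* if it lies in no adversarial batch. Good samples are independent draws from an unknown distribution $p$. The others are arbitrary and may depend on the good ones. We assume that $\beta\le1/16$ is known. Then
$$\text{any }2\beta m\text{ batches contain at most }4\beta mn\le N/2\text{ samples.}\tag{1}$$

Let $\mathcal A_k$ be the family of unions of at most $k$ intervals, and let $\|q-p\|_{\mathcal A_k}=\sup_{S\in\mathcal A_k}|q(S)-p(S)|$. Write $L=\log_2(2N)$. The letter $C$ denotes sufficiently large absolute constants.

Without a time limit, overlap does essentially no harm. Appendix A proves the following.

**Theorem 1.** *For every overlap pattern and every $k$, there is an estimator such that for every $p$, with probability $1-\mathcal O(1/N)$,*
$$\|\hat p-p\|_{\mathcal A_k}=\mathcal O\Big(\sqrt{(k+L)/N}+\beta\sqrt{\log(1/\beta)/n}\Big).$$

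Our algorithm loses a fourth root of $k$ in the second term.

**Theorem 2.** *There is a $\mathrm{poly}(N)$-time algorithm that, for every overlap pattern, every $k$, and every discrete or continuous $p$, outputs a distribution $\hat p$ supported on the samples such that, with probability $1-\mathcal O(1/N)$,*
$$\|\hat p-p\|_{\mathcal A_k}\le\mathcal E_k:=CL^3\left(\sqrt{\frac kN}+\frac{k^{1/4}\beta}{\sqrt n}\right).$$

The starting point is that "this sample lies in a flagged batch" is a quadratic function of the flags. A single $m^2\times m^2$ matrix therefore controls the effect of deleting any small set of batches. One difficulty is that the adversary influences the partition of the line, and through it this matrix. We handle this by giving the algorithm extra coordinates, which let it reproduce the inner products of a fixed partition that it does not know.

### 2.2. Computational lower bounds

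A *noisy $r$-XOR equation* with bias $\delta$ and secret $x\in\mathbb F_2^D$ is a pair $(S,y)$. Here $S$ is a uniform $r$-subset of $[D]$, and $y\in\{\pm1\}$ has conditional mean $\delta(-1)^{\sum_{j\in S}x_j}$. In a *null* equation, $y$ is an independent uniform sign.

**Noisy XOR assumption.** *Fix $r\ge3$ and $\gamma>0$, and let $D^{-\mathcal O(1)}\le\delta\le1/2$. No randomized polynomial-time algorithm distinguishes $D^{r/2-\gamma}/\delta^2$ independent equations with a common uniform secret from as many null equations, with advantage $1/2$ for infinitely many $D$.*

For constant $\delta$, this is the usual sparse-parity assumption, going back to (Feige, 2002; Alekhnovich, 2003); see (Feldman et al., 2015) for evidence. For smaller $\delta$, it asserts that the spectral threshold $D^{r/2}/\delta^2$ cannot be polynomially improved.

**Theorem 3.** *Fix $\beta\in(0,1/16]$, $\gamma\in(0,1/4)$, and rational $\eta,\nu>0$. Under the noisy XOR assumption, no polynomial-time learner achieves*
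$$\|\hat p-p\|_{\mathcal A_k}\le10^{-4}\beta^2\min\Big\{1,\frac{k^{1/4-\gamma}}{\sqrt n}\Big\}$$
*with probability $0.9$ on all instances with large $k$, $m=2k^\eta$, $n=\lceil k^\nu\rceil$, and $p$ supported on $[2k]$. If $\nu<1/2-2\gamma$, only the case $\delta=1/2$ of the assumption is needed.*

Take $\eta\ge1$, so that Theorem 1 gives error $\mathcal O(1/\sqrt n)$. For $\nu>1/2$, Theorems 2 and 3 identify the best polynomial-time error exponent as that of $k^{1/4}/\sqrt n$. For $\nu<1/2$, the polynomial-time error stays above a constant, however large $\eta$ is.

The next bound covers small $\beta$ and specific patterns. Let the samples be the edges of a simple $n$-regular graph, with one batch per vertex. Let $\Gamma\ge1$ be such that, for every $j\ge3$, at most $(\Gamma n)^j$ vertex sequences form a $j$-cycle. A function has *degree $\ell$* if it is a sum of functions of at most $\ell$ samples each.

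**Theorem 4.** *Let $\ell\le k^{1/3}$, $0<\theta\le1/10$, $\beta_0=\beta/10$, and*
$$\epsilon=\theta\min\Big\{\beta_0^2,\ \frac{(k/\ell)^{1/4}\beta_0}{\sqrt{\Gamma n}}\Big\}.$$
*Let $\mathbb P_0$ be the law of genuine samples from the uniform distribution $p_0$ on $[2k]$. There is a random instance, with data law $\mathbb P_1$, in which $\|p-p_0\|_{\mathcal A_k}=\epsilon/2$ and $\Pr(|A|\le\beta m)\ge0.9$, such that every degree-$\ell$ function $f$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\mathcal O(\theta^3)\sqrt{\operatorname{Var}_0f}.$$
*Every graph admits $\Gamma=(m/n)^{1/3}$. Whenever $2n$ divides $m$, some bipartite graph admits $\Gamma=4e$.*

The proof is in Appendix C. For these bipartite graphs, and for the full source-by-day grid, the bound matches the second term of Theorem 2 up to logarithms when $\ell$ is polylogarithmic and $n\ge\sqrt k/\beta^2$. For smaller $n$, we do not determine the exact dependence on $\beta$.

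### 2.3. Three applications

Let $\mathrm{opt}_{t,d}(p)$ be the TV distance from $p$ to the $t$-piece, degree-$d$ polynomial distributions. We use the following result of Acharya et al. (2017), as stated in (Jain & Orlitsky, 2021, Theorem 2). For a universal constant $\alpha$ and any $\epsilon>0$, an efficient algorithm converts $p'$ into $p''$ such that, for every $p$,
$$\|p''-p\|_{TV}\le\alpha\,\mathrm{opt}_{t,d}(p)+\mathcal O(\|p'-p\|_{\mathcal A_{t(d+1)}})+\epsilon.$$

**Theorem 5.** *From overlapping batches, one can find each of the following in polynomial time, with probability $1-\mathcal O(1/N)$:*

1. *a distribution within TV distance $\alpha\,\mathrm{opt}_{t,d}(p)+\mathcal O(\mathcal E_{t(d+1)})$ of $p$;*
2. *a classifier on $[0,1]$ with excess loss at most $2\mathcal E_{2k}$, among those whose decision regions have at most $k$ intervals each;*
3. *a $k$-element set whose probability is within $2\mathcal E_k$ of the largest possible.*

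*The lower bound of Theorem 3 holds for all three tasks, the first with $p$ a $2k$-piece histogram.*

*Proof.* The first claim combines Theorem 2 with the conversion above. For the second, map $(x,y)\in[0,1]\times\{\pm1\}$ to $y(1+x)$. Every classifier's error set then lies in $\mathcal A_{2k}$, and the loss under $\hat p$ can be minimized by dynamic programming. For the third, output the $k$ heaviest elements of $\hat p$, noting that all $k$-element sets lie in $\mathcal A_k$. Section 5 proves the lower bounds. ∎

## 3. Two simplifications of $\mathcal A_k$-distance learning

In proving Theorem 2, we may assume that $N$ is large and $k\le N$. We may also assume $n\ge\sqrt k$. Otherwise the empirical distribution, whose error is at most $4\beta+\mathcal O(\sqrt{(k+L)/N})$, suffices.

To break ties, attach an independent uniform tag $u\in[0,1]$ to each sample, and order tagged points lexicographically. Intervals lift to intervals. The map
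$$F(x,u)=p((-\infty,x))+u\,p(\{x\})$$
is nondecreasing, and sends the good samples to independent uniform points of $[0,1]$. From now on we work on the tagged line and suppress the tags.

### 3.1. Reduction to Euclidean mean estimation

Sort the samples as $X_{(1)}<\dots<X_{(N)}$. Define *slots* $I_j=(X_{(j-1)},X_{(j)}]$, extending the first and last to infinity. Each slot contains one sample.

For each power of two $h\le N/k$, group the slots into consecutive *blocks* of $h$ slots, the last possibly shorter. Let $\mathcal B$ list the blocks of all sizes, and let $\phi(x)\in\{0,1\}^{\mathcal B}$ indicate the blocks containing $x$. For a probability vector $\pi\in\mathbb R^N$, put
$$p_\pi=\sum_j\pi_j\delta_{X_{(j)}},\qquad\mu(\pi)=\sum_j\pi_j\phi(X_{(j)}).$$
The algorithm will choose $\pi$ so that $\mu(\pi)$ is accurate in Euclidean norm.

### 3.2. Reduction to a fixed partition

The map $\phi$ depends on the adversarial samples, so we compare it to features that do not. Let $K_0\in[k,2k)$ and $R\in[N^4,2N^4)$ be powers of two. Let $\mathcal D$ consist of the dyadic subintervals of $[0,1]$ with lengths between $1/R$ and $1/K_0$. For good $i$, define
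$$\xi_i=\big(\mathbf 1[F(X_i)\in J]-|J|\big)_{J\in\mathcal D},$$
and set $\xi_i=0$ for other $i$. These vectors are independent and centered.

**Lemma 6.** *Let $\omega=CL$. With probability $1-\mathcal O(1/N)$, there are a probability vector $\pi^*$ and a matrix $W$ with $\|W\|\le\omega$ such that:*

*(a) $\phi(X_i)-\mu(\pi^*)=W\xi_i$ for every good $i$;*

*(b) for every probability vector $\pi$,*
$$\|p_\pi-p\|_{\mathcal A_k}\le\mathcal O(\sqrt{kL})\,\|\mu(\pi)-\mu(\pi^*)\|_2+\mathcal O(kL/N).$$

*Proof.* Call the dyadic intervals of length $1/R$ *cells*. There are at least $N/2$ good samples. With probability $1-\mathcal O(1/N)$, their images under $F$ occupy distinct cells and meet every subinterval of $[0,1]$ of length $CL/N$. Assume this event.

For each cell $J$, choose a representative in $F^{-1}(J)$, taking the good sample if there is one. For an interval $I$, let $\tilde I$ be the union of the cells whose representatives lie in $I$. Since $F$ is monotone, $\tilde I$ is an interval. The map $I\mapsto\tilde I$ preserves disjoint unions, and a good $X_i$ lies in $I$ exactly when $F(X_i)\in\tilde I$. Moreover, $I$ splits at most two of the sets $F^{-1}(J)$, so
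$$\big|p(I)-|\tilde I|\big|\le2/R.\tag{2}$$

Set $\pi_j^*=|\tilde I_j|$. Each $\tilde I_j$ contains at most one good image, so $\pi^*_j=\mathcal O(L/N)$. Thus every block $I$ has $|\tilde I|=\mathcal O(L/k)$. It follows that $\tilde I$ is a disjoint union of $\mathcal O(L)$ members of $\mathcal D$, namely $\mathcal O(L)$ of the largest length and at most two of each other length.

Let row $I$ of $W$ indicate these members. This gives (a). Each row of $W$ has $\mathcal O(L)$ ones. So does each column, since blocks of the same size are disjoint. Hence $\|W\|=\mathcal O(L)$.

For (b), take $S\in\mathcal A_k$, and let $S'$ be the union of the slots whose samples lie in $S$. Then $p_\pi(S)=p_\pi(S')$, and $S$ and $S'$ differ within at most $2k$ slots. By (2),
$$|p(S)-p_{\pi^*}(S')|=\mathcal O(kL/N).$$
The set $S'$ has at most $k$ runs of slots, and there are $\mathcal O(k)$ blocks of the largest size. So $S'$ is a disjoint union of $\mathcal O(kL)$ blocks. Applying Cauchy–Schwarz to $p_\pi(S')-p_{\pi^*}(S')$ gives (b). ∎

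## 4. Algorithm for $\mathcal A_k$ distance

### 4.1. Notation

For a sample $i$ in batches $a$ and $b$, with $b=a$ if it lies in only one, define the $m\times m$ matrix
$$E_i=\mathbf e_a\mathbf e_a^\top+\mathbf e_b\mathbf e_b^\top-\tfrac12(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top).$$
For $s\in\{0,1\}^m$, the value $s^\top E_is=s_a+s_b-s_as_b$ indicates whether $i$ lies in a batch flagged by $s$. Also,
$$E_i\succeq0,\qquad\|E_i\|\le3/2,\qquad\sum_iE_i\preceq3nI.\tag{3}$$

For vectors $Z=(Z_1,\dots,Z_N)$, let
$$M(Z)=\sum_{i\ne j}\langle Z_i,Z_j\rangle\,E_i\otimes E_j.$$
Expanding the square gives the polynomial identity
$$\Big\|\sum_i(s^\top E_is)Z_i\Big\|^2=\sum_i(s^\top E_is)^2\|Z_i\|^2+(s\otimes s)^\top M(Z)(s\otimes s).\tag{4}$$

The algorithm needs three properties of the good samples, proved in Appendix B.

**Lemma 7.** *Let $\Lambda=CL^3n/\sqrt k$. With probability $1-\mathcal O(1/N)$, the vectors $Z_i=\xi_i$ satisfy*
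$$\|Z_i\|^2\le CL\ \text{ for all }i,\qquad\Big\|\sum_iZ_i\Big\|^2\le CNL^2,\qquad M(Z)\preceq\Lambda I.\tag{5}$$

### 4.2. The algorithm

Introduce variables $u\in\mathbb R^m$, $\pi\in\mathbb R^N$, and $Z_i=(Z_i',Z_i'')\in\mathbb R^{\mathcal B}\times\mathbb R^{\mathcal D}$. Impose (5), together with
$$u_a^2=u_a,\qquad\sum_au_a\le\beta m,\qquad\pi_j\ge0,\qquad\sum_j\pi_j=1,\tag{6}$$
$$(1-u^\top E_iu)\,\big(\phi(X_i)-\mu(\pi)-\omega Z_i'\big)=0\quad\text{for all }i.\tag{7}$$
Thus $u$ flags batches, and $Z_i'$ is the scaled residual of each unflagged sample. The extra coordinates $Z_i''$ are not tied to the data.

The algorithm finds a degree-6 *pseudo-expectation* for this system. This is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 6 such that:

- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$;
- $\tilde{\mathbb E}[fg]=0$ for each equation $g=0$;
- $\tilde{\mathbb E}[f^\top Pf]\ge0$ for each scalar or matrix inequality $P\succeq0$.

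Here $f$ ranges over all polynomials, or vectors of polynomials, for which the expression has degree at most 6. Finding $\tilde{\mathbb E}$ is a semidefinite program of size $\mathrm{poly}(N)$. The output is $\hat p=p_{\hat\pi}$, where $\hat\pi=\tilde{\mathbb E}\pi$.

*Proof of Theorem 2.* Assume the events of Lemmas 6 and 7.

**Feasibility.** Take $u=\mathbf 1_A$, $\pi=\pi^*$, and
$$Z_i^*=\Big(W\xi_i/\omega,\ \ (I-W^\top W/\omega^2)^{1/2}\xi_i\Big).$$
Then $\langle Z_i^*,Z_j^*\rangle=\langle\xi_i,\xi_j\rangle$, whatever the adversary did. The conditions (5) depend only on these inner products, so they hold. Condition (6) is clear, and (7) follows from Lemma 6(a). Evaluation at this point is a valid $\tilde{\mathbb E}$.

**Accuracy.** Let $\tilde{\mathbb E}$ be any solution. We compute modulo the equations $u_a^2=u_a$. Set $s_a=1$ for $a\in A$, and $s_a=u_a$ otherwise. Since
$$2\beta m-\sum_as_a=\Big(\beta m-\sum_au_a\Big)+(\beta m-|A|)+\sum_{a\in A}u_a^2,$$
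every affine $f$ satisfies
$$\tilde{\mathbb E}\Big[f^2\sum_as_a\Big]\le2\beta m\,\tilde{\mathbb E}f^2.\tag{8}$$
Taking $f=s_b$, summing over $b$, and then taking $f=1$, we get $\tilde{\mathbb E}\|s\|^4\le(2\beta m)^2$.

Put
$$g_i=1-s^\top E_is,\qquad G=\sum_ig_i,\qquad V=\mu(\pi)-\mu(\pi^*).$$
If $i$ is not good, then $g_i=0$. If $i$ is good, then $g_i=1-u^\top E_iu$. So (7) and Lemma 6(a) give
$$GV=\omega\sum_ig_i\big((Z_i^*)'-Z_i'\big).\tag{9}$$

We first bound the left side from below. The polynomial $G-N+2n\sum_as_a$ is a sum of squares. Indeed, it equals $\sum_a(2n-|B_a|)s_a^2$ plus a term $(s_as_b)^2$ for each sample in two batches $a,b$. By (8) and (1),
$$\tilde{\mathbb E}\big[G\|V\|^2\big]\ge\tfrac N2\,\tilde{\mathbb E}\|V\|^2.$$
Writing $G^2=(G-N/2)^2+NG-N^2/4$ gives
$$\tilde{\mathbb E}\|GV\|^2\ge\tfrac{N^2}4\,\tilde{\mathbb E}\|V\|^2.\tag{10}$$

For the right side, $\tilde{\mathbb E}(s^\top E_is)^2=1-\tilde{\mathbb E}g_i^2\le1$. Hence (4) and (5) yield
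$$\tilde{\mathbb E}\Big\|\sum_ig_iZ_i\Big\|^2\le2\tilde{\mathbb E}\Big\|\sum_iZ_i\Big\|^2+2\tilde{\mathbb E}\Big\|\sum_i(s^\top E_is)Z_i\Big\|^2=\mathcal O(NL^2+\Lambda\beta^2m^2).$$
The same bound holds for the constant vectors $Z_i^*$, which also satisfy (5). Dropping the extra coordinates only removes squares. Combining this with (9), (10), and $m\le2N/n$, we obtain
$$\|\mu(\hat\pi)-\mu(\pi^*)\|^2\le\tilde{\mathbb E}\|V\|^2=\mathcal O\Big(\frac{L^4}N+\frac{L^5\beta^2}{n\sqrt k}\Big).$$
Lemma 6(b) now gives the claimed error.

**Precision.** The feasible point has coordinates bounded by $N$, so we may bound all moments by $N^6$. After relaxing each constraint by $2^{-N}$, the ellipsoid method finds a solution in polynomial time. The argument above combines polynomially many constraints with polynomially bounded coefficients. Its conclusion therefore changes by only $2^{-\Omega(N)}$, including after projecting $\hat\pi$ onto the simplex. ∎

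## 5. Reduction from noisy XOR

We turn equations into samples of the kind in Section 1.2, without knowing which batches are adversarial. Each batch will be a small linear space of parities. It is adversarial if all its parities vanish at the secret. Otherwise, a random nonzero parity from the space has a fixed bias that does not depend on the batch. This makes the good samples identically distributed.

*Proof of Theorem 3.* **Parameters.** Let $t$ be the least integer with $2^{-t}\le\beta/10$. Choose positive integers $\lambda,\kappa$ with $\lambda/\kappa=\eta$ and $2^{t-1}\mid\lambda$. Let $z_1,\dots,z_P$ list the nonzero vectors of $\mathbb F_2^t$, each $\lambda/2^{t-1}$ times. For nonzero $\alpha\in\mathbb F_2^t$, the set
$$J_\alpha=\{j:\langle\alpha,z_j\rangle=1\}$$
has size $\lambda$ and determines $\alpha$.

Let $q>P$ be a growing prime, and view $[P]$ as a subset of $\mathbb F_q$. Set
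$$k=q^\kappa,\qquad r=2\lambda+\kappa,\qquad D=(2P+\kappa)q,$$
$$\delta=\tfrac12\min\{1,k^{1/4-\gamma}/\sqrt n\},\qquad\epsilon=\delta/(2^t-1)^2.$$
Since $2^t<20/\beta$, the error in the theorem is at most $\epsilon/8$. Suppose that a learner achieves it.

**Constructing the batches.** Name the $D$ variables $x_{j,c}$ and $x'_{j,c}$ for $j\in[P]$, and $x''_{j,c}$ for $j\in[\kappa]$, where $c\in\mathbb F_q$. Create a source batch for each polynomial $f$ over $\mathbb F_q$ of degree less than $\lambda$, and a day batch for each such polynomial $g$. There are $m=2q^\lambda=2k^\eta$ batches.

Call an equation *usable* if its variable set is
$$\{x_{j,f(j)}:j\in J_\alpha\}\ \cup\ \{x'_{j,g(j)}:j\in J_{\alpha'}\}\ \cup\ \{x''_{j,w_j}:j\in[\kappa]\}$$
for some nonzero $\alpha,\alpha'$, some $f,g$, and some $w\in\mathbb F_q^\kappa$. By interpolation, this set efficiently and uniquely determines $(\alpha,\alpha',f,g,w)$. An equation is therefore usable with probability at least $(q/D)^r$, a constant. Given that it is usable, its five parameters are independent and uniform.

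Convert a usable equation with sign $y$ into the sample $(w,y)$, placed in source $f$ and day $g$. Discard $\alpha$ and $\alpha'$. Identify the $2k$ possible samples with $[2k]$.

Let $N=\lceil3nq^\lambda/2\rceil$. Then
$$N\delta^2=\mathcal O(q^\lambda k^{1/2-2\gamma})=\mathcal O(D^{r/2-2\gamma}).$$
So $D^{r/2-\gamma}/\delta^2$ equations include $2N$ usable ones with probability $1-o(1)$. Form two data sets of $N$ samples each. Every batch has expected size about $3n/2$. By Chernoff's bound, all batch sizes in both sets lie in $[n,2n]$ with probability $1-o(1)$.

**The planted case is a valid instance.** Define
$$\sigma_f=\sum_jx_{j,f(j)}z_j,\qquad\sigma'_g=\sum_jx'_{j,g(j)}z_j,\qquad v_w=(-1)^{\sum_jx''_{j,w_j}}.$$
Declare source $f$ adversarial if $\sigma_f=0$, and day $g$ adversarial if $\sigma'_g=0$. Each of these vectors is uniform in $\mathbb F_2^t$. By Markov's inequality, at most $\beta m$ batches are adversarial with probability at least $0.9$.

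The sign of a usable equation has conditional mean
$$\delta\,(-1)^{\langle\alpha,\sigma_f\rangle}(-1)^{\langle\alpha',\sigma'_g\rangle}v_w.$$
For every $\sigma\ne0$, the average of $(-1)^{\langle\alpha,\sigma\rangle}$ over nonzero $\alpha$ is $-1/(2^t-1)$. Condition on the secret and on the batches of all samples. The good samples are then independent, with the common distribution
$$p(w,y)=\frac{1+\epsilon yv_w}{2k}.$$

**The test.** Run the learner on the first data set. Form a $k$-element set $T$ by choosing, for each $w$, whichever of $(w,1)$ and $(w,-1)$ has larger estimated mass. Let $T^*=\{(w,v_w)\}_w$. Both sets lie in $\mathcal A_k$, and $\hat p(T)\ge\hat p(T^*)$. When the learner succeeds,
$$p(T)\ge p(T^*)-\epsilon/4=1/2+\epsilon/4.\tag{11}$$

In the second data set, replace each sample by the bit indicating whether it lies in $T$. Apply Theorem 2 for $\mathcal A_1$ distance to estimate the mean of the good bits. Its error is $\mathcal O(L^3/\sqrt n)$, which is $o(\epsilon)$ because $\epsilon\sqrt n=k^{\Omega(1)}$. Answer "planted" if the estimate exceeds $1/2+\epsilon/8$.

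Given the secret, the two data sets are independent. So in the planted case, the test accepts with probability at least $0.8-o(1)$. In the null case, the bits are independent and fair for every $k$-element $T$, and the test accepts with probability $o(1)$. This contradicts the assumption. Finally, $\delta=1/2$ for large $k$ when $\nu<1/2-2\gamma$. ∎

*Proof of the lower bounds in Theorem 5.* The test needs only a $k$-element set satisfying (11). A heavy-hitters algorithm with error $\epsilon/8$ outputs one. For classification, place the $k$ values of $w$ at distinct points of $[0,1]$ and use $y$ as the label. The class realizes $v$, so a classifier $h$ with excess loss $\epsilon/8$ gives $T=\{(w,h(w))\}_w$. For histograms, spread each of the $2k$ symbols uniformly over its own interval, and integrate the estimate over these intervals. ∎

## Appendix A. Proof of Theorem 1

For $S\subseteq[m]$, let $U_S$ be the set of samples outside the batches in $S$. Put
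$$\tau=C\Big(\sqrt{N(k+L)}+\beta m\sqrt{n\log(1/\beta)}\Big).$$
Call a distribution $q$ and a set $S$ *admissible* if $|S|\le\beta m$ and
$$\Big\|\sum_{i\in U_{S\cup S'}}(\delta_{X_i}-q)\Big\|_{\mathcal A_k}\le\tau\quad\text{whenever }|S'|\le\beta m.$$
The estimator outputs the distribution of any admissible pair.

The family $\mathcal A_k$ has VC dimension $2k$. By the VC and bounded-differences inequalities, any fixed set $U$ of good samples satisfies
$$\Big\|\sum_{i\in U}(\delta_{X_i}-p)\Big\|_{\mathcal A_k}=\mathcal O\big(\sqrt{|U|(k+z)}\big)$$
with probability at least $1-e^{-z}$. Apply this to $U_A$ and to every $U_A\setminus U_{A\cup S'}$. There are at most $(e/\beta)^{\beta m}$ sets of the latter kind, each of size at most $2\beta mn$. A union bound shows that $(p,A)$ is admissible with probability $1-\mathcal O(1/N)$.

If $(q,S)$ is also admissible, subtracting the two sums over $U_{S\cup A}$ gives $|U_{S\cup A}|\,\|q-p\|_{\mathcal A_k}\le2\tau$. By (1), the error is at most $4\tau/N$. ∎

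## Appendix B. Proof of Lemma 7

We use two known results.

*Matrix Bernstein* (Tropp, 2012). Let $Y_i$ be independent, centered, symmetric matrices of dimension $\mathrm{poly}(N)$, with $\|Y_i\|\le\rho$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$. Then $\|\sum_iY_i\|=\mathcal O(\sigma\sqrt L+\rho L)$ with probability at least $1-N^{-10}$.

*Decoupling* (de la Peña & Montgomery-Smith, 1995). For independent $c_i$, an independent copy $(c_i')$, and functions $f_{ij}$ with values in a Banach space,
$$\Pr\Big(\Big\|\sum_{i\ne j}f_{ij}(c_i,c_j)\Big\|\ge z\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}f_{ij}(c_i,c'_j)\Big\|\ge z\Big).$$

The family $\mathcal D$ has $\mathcal O(L)$ levels, each contributing at most one to $\|\xi_i\|^2$. This proves the first property. It also gives $\mathbb E\|\sum_i\xi_i\|=\mathcal O(\sqrt{NL})$, and the second property follows by bounded differences.

For the third, all sums range over good samples. Fix a level with $K\ge k$ intervals, and let $c_i\in[K]$ index the interval containing $F(X_i)$. This level contributes
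$$\chi(c_i,c_j)=\mathbf 1[c_i=c_j]-1/K$$
to $\langle\xi_i,\xi_j\rangle$. We show that, with probability $1-\mathcal O(N^{-2})$,
$$\Big\|\sum_{i\ne j}\chi(c_i,c'_j)\,E_i\otimes E_j\Big\|=\mathcal O\big(L^2(n/\sqrt K+1)\big).\tag{12}$$
Decoupling and summing over the levels then proves the lemma, since $n\ge\sqrt k$.

The omitted terms $i=j$ are independent and centered. By (3), they have $\rho=\mathcal O(1)$ and $\sigma^2=\mathcal O(n/K)$, so their sum obeys the bound in (12). It remains to bound the sum over all pairs, which is
$$\sum_iE_i\otimes H_{c_i},\qquad\text{where }H_c=T_c-\bar T,\quad T_c=\sum_{j:c'_j=c}E_j,\quad\bar T=\frac1K\sum_jE_j.$$

Matrix Bernstein and a union bound over the $K\le2N^4$ values of $c$ give
$$\max_c\|H_c\|=\mathcal O\big(\sqrt{nL/K}+L\big).\tag{13}$$
On this event, $\|\sum_cH_c^2\|=\mathcal O(nL^2)$. For $K\le n$, this follows directly from (13). For $K>n$, (13) gives $\|T_c\|=\mathcal O(L)$. Since $T_c\succeq0$,
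$$\sum_cH_c^2=\sum_cT_c^2-K\bar T^2\preceq\mathcal O(L)\sum_cT_c\preceq\mathcal O(nL)\,I.$$

Now condition on $(c'_j)$. The matrices $E_i\otimes H_{c_i}$ are independent, and they are centered because $\sum_cH_c=0$. Their norms obey the bound in (13), and
$$\sigma^2=\Big\|\sum_iE_i^2\Big\|\cdot\Big\|\frac1K\sum_cH_c^2\Big\|=\mathcal O(n^2L^2/K).$$
One more application of matrix Bernstein gives (12). ∎

## Appendix C. Proof of Theorem 4

Identify $[2k]$ with pairs $(w,y)\in[k]\times\{\pm1\}$, and draw $v$ uniformly from $\{\pm1\}^k$. Make each batch adversarial independently with probability $\beta_0$. Markov's inequality gives $\Pr(|A|\le\beta m)\ge0.9$.

Put $s_a=-(1-\beta_0)/\beta_0$ for adversarial batches, and $s_a=1$ for the others. Independently on each edge $ab$, draw a sample from
$$\frac{1+\epsilon s_as_byv_w}{2k}.$$
This is a distribution because $\epsilon\le\beta_0^2$. The good samples follow $p(w,y)=(1+\epsilon yv_w)/(2k)$, which is at distance $\epsilon/2$ from $p_0$.

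Expand the likelihood ratio over edge sets $H$:
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_H\epsilon^{|H|}\Big(\prod_a\mathbb Es_a^{\deg_H(a)}\Big)\,\mathbb E_v\prod_{i\in H}y_iv_{w_i}.$$
Under $\mathbb P_0$, the terms are orthogonal, and those with $|H|>\ell$ are orthogonal to every degree-$\ell$ function. By Cauchy–Schwarz, it suffices to show that
$$\sum_{1\le|H|\le\ell}\epsilon^{2|H|}\Big(\prod_a\mathbb Es_a^{\deg_H(a)}\Big)^2\,\mathbb E\Big(\frac{\langle v,v'\rangle}k\Big)^{|H|}=\mathcal O(\theta^6),\tag{14}$$
where $v'$ is an independent copy of $v$.

Since $\mathbb Es_a=0$, only subgraphs of minimum degree at least two contribute. Such a subgraph has $j\ge3$ edges and $d\le j$ vertices. For $i\ge2$ we have $|\mathbb Es_a^i|\le\beta_0^{1-i}$. Comparison with Gaussian moments gives $\mathbb E(\langle v,v'\rangle/k)^j\le(\ell/k)^{j/2}$. The subgraph therefore contributes at most
$$\epsilon^{2j}\beta_0^{2d-4j}(\ell/k)^{j/2}.$$

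There are at most $\binom{d^2}j\le(ed)^j$ graphs on $[d]$ with $j$ edges. One of minimum degree at least two has at most $(\Gamma n)^d$ embeddings. To see this, embed a cycle from each component, and then add the remaining vertices one neighbor at a time. Each subgraph is counted $d!\ge(d/e)^d$ times, so there are at most $e^{2j}d^{j-d}(\Gamma n)^d$ subgraphs.

Their total contribution is at most
$$\Big(\frac{e^2\Gamma n\epsilon^2}{\beta_0^2}\sqrt{\frac\ell k}\Big)^d\Big(\frac{e^2\ell\epsilon^2}{\beta_0^4}\sqrt{\frac\ell k}\Big)^{j-d}\le(e^2\theta^2)^j,$$
by the choice of $\epsilon$ and because $\ell\le k^{1/3}$. Summing over $d\le j$ and $j\ge3$ proves (14).

It remains to bound $\Gamma$. Every $n$-regular graph has at most $mn^{j-1}$ vertex sequences forming a $j$-cycle, so $\Gamma=(m/n)^{1/3}$ is valid.

If $m=2nh$, replace each vertex of $K_{n,n}$ by $h$ copies, and each edge by an independent uniform perfect matching. Any $j$ given edges all appear with probability at most $(e/h)^j$, since $h!/(h-i)!\ge(h/e)^i$. The expected number of $j$-cycle sequences is thus at most $(2en)^j$. By Markov's inequality and $\sum_{j\ge3}2^{-j}<1$, some outcome has at most $(4en)^j$ such sequences for every $j$. ∎
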